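# EXCEPTIONAL SETS FOR THE DIRECTIONALLY LIMITING SUBDIFFERENTIAL IN SEPARABLE ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, a limiting subgradient is either a Fréchet subgradient or a limit of Fréchet subgradients along some nonzero direction. We determine where this can fail in an infinite dimensional Banach space with separable dual. It fails at every point of a given Borel (or analytic) set, for some Lipschitzian function, if and only if that set meets every arc of class $C^1$ in a countable set. In the same spaces we characterize the sets on which directional limits can fail to generate the Clarke subdifferential, and the discontinuity sets of directionally continuous functions. The three classes are distinct, and each contains a homeomorphic copy of the Hilbert cube.

**Keywords.** Directional convergence; Exceptional set; Limiting subdifferential; Sponge; Tangent cone.

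**2020 Mathematics Subject Classification.** 49J52, 49J50, 54H05.

## 1. Introduction

The limiting subdifferential $\partial_L f(x)$ gathers the limits of Fréchet subgradients along all sequences converging to $x$. Ginchev and Mordukhovich [9] and Gfrerer [8] refined it by keeping only the sequences that reach $x$ in a given direction. These refinements have a calculus ([2], [11]) and have recently been applied to optimization in Asplund spaces ([12], [13]). In [15], Penot puts all nonzero directions together and obtains the directionally limiting subdifferential $\partial_{dirL}$. For a locally Lipschitzian function on a finite dimensional space one has
$$\partial_L f(x)=\partial_F f(x)\cup\partial_{dirL}f(x); \tag{1.1}$$
see [2, Lemma 2.1] and [15, Prop. 6.3] for the version with normal cones. The reason is the compactness of the unit sphere, which also makes directionally continuous functions continuous. Penot asks for a directional version of the formula giving the Clarke subdifferential $\partial_C$ in terms of $\partial_L$. The most direct candidate is
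$$\partial_C f(x)=\overline{\mathrm{co}}^*\,\partial_{dirL}f(x). \tag{1.2}$$

Without compactness, one expects that these relations can fail at a point. We ask a question that we have not met in the literature: *on which sets can a single function make them fail?* When the space is infinite dimensional and has a separable dual, the answers are as follows.

1. Relation (1.1) can fail throughout an analytic set $E$ if and only if $E$ meets each arc of class $C^1$ in a countable set. Theorem 5.1 also gives a criterion for arbitrary sets.
2. Relation (1.2) can fail throughout $E$ if and only if $E$ is a countable union of sets whose tangent cone is $\{0\}$ at each of their points (Theorem 5.2).
3. The discontinuity sets of directionally continuous functions are exactly the countable unions of *closed* sets of that kind (Theorem 5.3).

In the first two statements, the function can be taken Lipschitzian and everywhere Fréchet differentiable.

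That the exceptional sets are small is the easier half. We prove it by a countable base argument from the theory of cluster sets, which goes back to Young [17] (see also [5], [18]). The main work lies in the test by arcs and in the converse constructions. Earlier results close to the third statement concern continuity along lines ([1], [19]). For other uses of directional notions in infinite dimensions, see [3].

Throughout, $X\neq\{0\}$ is a real Banach space with unit sphere $S_X$, $B(x,r)$ is an open ball, and $d_A$ is the distance function to $A$. We set $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$, $\mathbb N:=\{1,2,\dots\}$ and $\nu(z):=z/\|z\|$. Finite sets are countable.

## 2. Directional limits and small sets

We write $(x_n)\to_u x$ if $(t_n^{-1}(x_n-x))\to u$ for some $(t_n)\to0_+$. The (contingent) tangent cone $T(A,x)$ is the set of $u$ such that $(x_n)\to_u x$ for some sequence in $A$. It is closed, it depends only on the part of $A$ near $x$, and $T(A,x)=T(\mathrm{cl}A,x)$. A map $g$ is *directionally continuous* if $(g(x_n))\to g(x)$ whenever $(x_n)\to_u x$ with $u\ne0$.

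Let $f:X\to\mathbb R_\infty$ be finite at $x$, and let $\partial_F$ be the Fréchet subdifferential. Then $\partial_L f(x)$ is the set of weak* limits of sequences $x_n^*\in\partial_Ff(x_n)$ with $(x_n)\to x$ and $(f(x_n))\to f(x)$. Requiring also that $(x_n)\to_u x$ defines $\partial_Lf(x;u)$, and
$$\partial_{dirL}f(x):=\bigcup_{u\neq0}\partial_Lf(x;u).$$
In an Asplund space, this agrees with the definition of [15, Section 6] when $f$ is locally Lipschitzian. When $f$ is the indicator function of a closed set, it gives the cone $N_{dirL}$ of that paper.

**Definition 2.1.** For $A\subset X$, let $I(A):=\{x\in A:T(A,x)=\{0\}\}$. The set $A$ is *directionally discrete* if $I(A)=A$. A countable union of such sets is *$\sigma$-directionally discrete*.

A set $E\subset X$ is *thin* if there is a sequence $(A_j)$ of closed subsets of $X$ such that
$$\forall x\in E\quad\forall u\neq0\quad\exists j:\qquad x\in A_j,\quad u\notin T(A_j,x). \tag{2.1}$$

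In the language of [15], a point $x\in A$ belongs to $I(A)$ when some sponge around $x$ meets $A$ only at $x$. The set $I(A)$ is always directionally discrete, and a directionally discrete set $A$ is contained in $I(\mathrm{cl}A)$. Hence $\sigma$-directionally discrete sets are thin. The additional freedom in (2.1) is that $j$ may depend on $u$.

In finite dimensions, thin sets are countable. Indeed, by compactness of $S_X$, each $x\in E$ is then an isolated point of some finite intersection of the $A_j$.

**Proposition 2.2.** *Let $X$ be separable and let $f:X\to\mathbb R_\infty$. There is a sequence $(A_j)$ of closed sets such that, whenever $x\in\operatorname{dom}f$, $u\ne0$ and $\partial_Lf(x;u)\ne\partial_Lf(x)$, one has $x\in A_j$ and $u\notin T(A_j,x)$ for some $j$.*

*Consequently, for each $x\in\operatorname{dom}f$ outside a thin set, there is a single direction $u\neq0$ with $\partial_Lf(x;u)=\partial_Lf(x)$.*

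*Proof.* For $m\in\mathbb N$, let $Y_m:=mB_{X^*}\times\mathbb R$, where the closed dual ball carries the weak* topology. This space is metrizable and has a countable base $\mathscr W_m$. For $W\in\mathscr W_m$ put
$$A_W:=\{y\in\operatorname{dom}f:\ (y^*,f(y))\in W\text{ for some }y^*\in\partial_Ff(y)\}.$$
Let $(A_j)$ enumerate the closures of all these sets.

Let $x^*\in\partial_Lf(x)\setminus\partial_Lf(x;u)$. A sequence $(x_n^*)$ defining $x^*$ is bounded, say by $m$. Thus $x\in\mathrm{cl}A_W$ for every $W\in\mathscr W_m$ containing $(x^*,f(x))$. Take a decreasing base $(W_n)$ of such neighborhoods. If $u$ belonged to every $T(A_{W_n},x)$, we could choose $t_n\in\,]0,1/n[$ and $x_n\in A_{W_n}$ with $\|t_n^{-1}(x_n-x)-u\|<1/n$. This would give $x^*\in\partial_Lf(x;u)$. So one of the sets $\mathrm{cl}A_{W_n}$ is as required. □

## 3. Thin sets and arcs

An *arc of class $C^1$* is the image of an injective $C^1$ map $\gamma:[a,b]\to X$ whose derivative never vanishes.

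**Lemma 3.1.** *A thin set meets each arc of class $C^1$ in a countable set.*

*Proof.* For each $j$, only countably many points of $\gamma^{-1}(A_j)$ are isolated from the right in that set. At any other point $r$ of it, $\gamma'(r)\in T(A_j,\gamma(r))$. By (2.1), $\gamma^{-1}(E)$ is countable. □

Combined with Proposition 2.2, this argument shows that in a separable space
$$\partial_Lf(\gamma(r);\gamma'(r))=\partial_Lf(\gamma(r))$$
for all but countably many $r$ with $\gamma(r)\in\operatorname{dom}f$.

Recall that a set is *analytic* if it is a continuous image of a complete separable metric space. Borel subsets of a separable Banach space are analytic. In the plane, the next theorem reduces to a known fact about uncountable analytic sets; see Hart and Kunen [10], who also show that this fact fails for arcs of class $C^2$. Our proof uses a kernel and a Cantor scheme, as in the dichotomies of Feng [7] and Solecki [16], but applies them to pairs formed of a point and a direction.

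**Theorem 3.2.** ***(Test by arcs)*** *An analytic subset $E$ of a separable Banach space is thin if and only if it meets each arc of class $C^1$ in a countable set.*

*Proof.* By Lemma 3.1, it suffices to suppose that $E$ is not thin and to find an arc containing uncountably many of its points.

Say that $A\subset X$ *avoids* an open ball $U$ if $\nu(b-a)\notin U$ for all distinct $a,b\in A$. Then $\mathrm{cl}A$ also avoids $U$, and $T(\mathrm{cl}A,x)\cap U\cap S_X=\varnothing$ for $x\in\mathrm{cl}A$. Call a subset of $X\times S_X$ *small* if it is covered by countably many products $A\times U$ in which $A$ avoids $U$. As $E$ is not thin, $E\times S_X$ is not small.

Let $q\mapsto(x(q),u(q))$ map a complete separable metric space continuously onto $E\times S_X$. Remove from that space all open sets with small image. By the Lindelöf property, their union has small image. So the remaining closed set $Q$ is nonempty, and no nonempty open subset of $Q$ has small image.

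Put $\varepsilon_n:=2^{-n-2}$. For finite binary words $s$, we choose nonempty open subsets $O_s$ of $Q$ and vectors $u_s\in S_X$ such that, $n$ being the length of $s$:

- $\operatorname{diam}O_s\le\varepsilon_n$, $\ u(O_s)\subset B(u_s,\varepsilon_n)$, and $\mathrm{cl}O_{s0}\cup\mathrm{cl}O_{s1}\subset O_s$;
- $x(q')\ne x(q)$ and $\nu(x(q')-x(q))\in B(u_s,\varepsilon_n)$ for all $q\in O_{s0}$, $q'\in O_{s1}$.

Start with a sufficiently small neighborhood of any point of $Q$. Once $O_s$ and $u_s$ are chosen, $x(O_s)$ does not avoid $B(u_s,\varepsilon_n)$, since the image of $O_s$ is not small. This gives a pair $q,q'\in O_s$ as in the second condition. We take $u_{s0}:=u(q)$, $u_{s1}:=u(q')$ and sufficiently small neighborhoods of $q$ and $q'$.

Each $\alpha\in\{0,1\}^{\mathbb N}$ determines a point of $Q$, whose image $(x_\alpha,u_\alpha)\in E\times S_X$ depends continuously on $\alpha$. If $\alpha$ precedes $\beta$ lexicographically and their common initial part has length $n$, then
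$$\nu(x_\beta-x_\alpha)\in B(u_\alpha,2\varepsilon_n)\cap B(u_\beta,2\varepsilon_n). \tag{3.1}$$
Choose $\ell\in S_{X^*}$ with $\ell(u_\varnothing)=1$. Then $\ell(u_\alpha)\ge3/4$ and $\ell(\nu(x_\beta-x_\alpha))\ge1/4$. Hence $\alpha\mapsto\ell(x_\alpha)$ is a homeomorphism onto a compact set $C\subset\mathbb R$. Define continuous maps on $C$ by
$$\gamma(\ell(x_\alpha)):=x_\alpha,\qquad v(\ell(x_\alpha)):=u_\alpha/\ell(u_\alpha).$$
Since $z\mapsto z/\ell(z)$ is uniformly continuous on $\{z\in S_X:\ell(z)\ge1/4\}$, (3.1) yields
$$\frac{\gamma(r')-\gamma(r)}{r'-r}-v(r)\to0\quad\text{uniformly as }|r'-r|\to0,\quad r,r'\in C,\ r\ne r'. \tag{3.2}$$

This is Whitney's condition, and we extend $\gamma$ in the usual way. On a bounded component $]a,b[$ of $\mathbb R\setminus C$, with $m:=(\gamma(b)-\gamma(a))/(b-a)$, set
$$\gamma(a+\lambda(b-a)):=\gamma(a)+(b-a)\big[\lambda m+\lambda(1-\lambda)^2(v(a)-m)-\lambda^2(1-\lambda)(v(b)-m)\big].$$
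This piece has derivatives $v(a)$ and $v(b)$ at its ends, and $\|\gamma'-m\|\le\|v(a)-m\|+\|v(b)-m\|$ on it. By (3.2), the extension is of class $C^1$ on $[\min C,\max C]$, with $\gamma'=v$ on $C$. Finally $\ell(\gamma(r))=r$ for all $r$. So $\gamma$ parametrizes an arc of class $C^1$, and this arc contains all the points $x_\alpha$. □

## 4. Approaching a closed set without new tangent directions

We shall create limiting subgradients by placing small bumps near a closed set.

**Definition 4.1.** A *cloud* of a nonempty closed set $Z$ is a set $P\subset X\setminus Z$ such that $\{p\in P:d_Z(p)\ge\varepsilon\}$ is finite for every $\varepsilon>0$.

The difficulty is to control the tangent cones of $P$ at uncountably many points at once. For instance, if $Z$ is a hyperplane and $Z\subset\mathrm{cl}P$, Baire's theorem produces points of $Z$ at which $P$ has a tangent vector transversal to $Z$. This is the phenomenon behind Collingwood's maximality theorem [5]. We give two constructions in which the tangent cones can be controlled.

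**Lemma 4.2.** *Let $X$ be separable and infinite dimensional. Every nonempty closed set $Z\subset X$ has a cloud $P$ such that $I(Z)\subset\mathrm{cl}P$ and $T(P,x)\subset T(Z,x)$ for all $x\in Z$.*

*Proof.* If $I(Z)$ is empty, take $P=\varnothing$. Otherwise, let $a\in I(Z)$, let $V$ be a finite dimensional subspace, and let $\varepsilon\in\,]0,1[$. We claim that some $p\in B(a,\varepsilon)\setminus Z$ satisfies
$$d_Z(p)\le2\,d_V(p-x)+\varepsilon\|p-x\|\qquad\forall x\in Z. \tag{4.1}$$

Pick $w\in S_X\setminus V$ and put $V':=V+\mathbb Rw$. As $T(Z,a)=\{0\}$ and $V'$ is finite dimensional, there is $\delta\in\,]0,\varepsilon[$ with
$$Z\cap(a+V')\cap B(a,\delta)=\{a\}.$$
Take $r>0$ with $r(1+1/\varepsilon)<\delta$, set $p_0:=a+rw$, and let $p$ minimize $d_Z+\varepsilon\|\cdot-p_0\|$ on $p_0+V$. Then $\varepsilon\|p-p_0\|\le d_Z(p_0)\le r$, so $p\in B(a,\delta)$. Since $p\in a+V'$ and $p\ne a$, we have $p\notin Z$.

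Minimality and the triangle inequality give $d_Z(p)\le d_Z(q)+\varepsilon\|q-p\|$ for all $q\in p+V$. Given $x\in Z$, take for $q$ a point of $p+V$ nearest to $x$. Then $\|q-x\|=d_V(p-x)$, and (4.1) follows.

Now let $(a_n)$ list a countable dense subset of $I(Z)$, each point occurring infinitely often. Let $(V_n)$ be an increasing sequence of finite dimensional subspaces with dense union. Let $p_n$ be given by the claim for $(a_n,V_n,2^{-n})$. Then $P:=\{p_n:n\in\mathbb N\}$ is a cloud of $Z$ whose closure contains $I(Z)$.

Suppose that $x\in Z$, $(t_k)\to0_+$ and $u_k:=t_k^{-1}(p_{n_k}-x)$ converges to $u$. Since $x\notin P$, we have $n_k\to\infty$. By (4.1),
$$t_k^{-1}d_Z(p_{n_k})\le2\,d_{V_{n_k}}(u_k)+2^{-n_k}\|u_k\|\to0.$$
Hence $u\in T(Z,x)$. □

For a finite or infinite sequence $s$ in $\mathbb N$, let $s|i$ be its initial part of length $i$. If $s$ is finite, $sj$ denotes $s$ followed by $j$. A *tree of closed sets* is a family $(Z_s)$, indexed by the finite sequences, such that $Z_\varnothing=X$ and each $Z_{sj}$ is a closed subset of $Z_s$ with empty interior relative to $Z_s$.

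**Lemma 4.3.** *Let $X$ be separable and let $(Z_s)$ be a tree of closed sets. One can choose a cloud $P_s$ of $Z_s$, for each $s\neq\varnothing$ with $Z_s\ne\varnothing$, so that:*

*(a) $Z_s\subset\mathrm{cl}P_s$, and $P_{s'}\subset P_s$ when $s'$ extends $s$;*

*(b) $T(P_{sj},x)\subset T(Z_s,x)$ for all $s$, $j$ and all $x\in Z_{sj}$.*

*Proof.* Let $s$ have length $m\ge1$, let $a\in Z_s$ and let $\varepsilon>0$. We claim that some $p\in B(a,\varepsilon)$ satisfies
$$d_{Z_{s|(i-1)}}(p)<\varepsilon\,d_{Z_{s|i}}(p)\qquad(i=1,\dots,m). \tag{4.2}$$
The set $G_i$ defined by the $i$-th inequality is open and contains $Z_{s|(i-1)}\setminus Z_{s|i}$, which is dense in $Z_{s|(i-1)}$. So if an open set $O$ meets $Z_{s|i}$, then $O\cap G_i$ meets $Z_{s|(i-1)}$. Starting from $B(a,\varepsilon)$ and applying this for $i=m,\dots,1$ proves the claim. Note that (4.2) implies $p\notin Z_{s|1}$.

Choose a countable dense subset of each nonempty $Z_s$ with $s\ne\varnothing$. List the resulting pairs $(s,a)$ as $(s_n,a_n)$, each pair occurring infinitely often. Let $p_n$ be given by the claim for $(s_n,a_n,2^{-n})$, and put
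$$P_s:=\{p_n:\ s_n\text{ equals or extends }s\}.$$
For these $n$ we have $0<d_{Z_s}(p_n)<2^{-n}$. So $P_s$ is a cloud of $Z_s$, and (a) holds.

If $x\in Z_{sj}$ and $s_n$ equals or extends $sj$, then (4.2) gives $d_{Z_s}(p_n)\le2^{-n}\|p_n-x\|$. Along any sequence of such points converging to $x$, the indices $n$ tend to infinity. This yields (b). □

The next lemma shows that these two constructions together cover every point of a thin set.

**Lemma 4.4.** *If $E$ is thin, there is a tree of closed sets $(Z_s)$ such that each $x\in E$ satisfies one of the following conditions:*

*(a) $x\in I(Z_s)$ for some $s\ne\varnothing$;*

*(b) for some $\alpha\in\mathbb N^{\mathbb N}$, one has $x\in\bigcap_iZ_{\alpha|i}$ and $\bigcap_iT(Z_{\alpha|i},x)=\{0\}$.*

*Proof.* Let $(A_j)$ satisfy (2.1). Put $Z_\varnothing:=X$, and let $Z_{sj}$ be the boundary of $A_j\cap Z_s$ relative to $Z_s$. This is a tree of closed sets, and $Z_{sj}\subset A_j$.

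Fix $x\in E$. When $x\in Z_s$, call $j$ *settled at $s$* if either $x\notin A_j$ or $A_j$ contains a neighborhood of $x$ in $Z_s$. In the latter case $T(Z_s,x)\subset T(A_j,x)$. If $j$ is not settled at $s$, then $x\in Z_{sj}$ and $j$ is settled at $sj$. Indices settled at $s$ remain settled at $sj$.

Start from $s=\varnothing$ and repeatedly append the least unsettled index. If the process stops at $s$, then (2.1) gives $T(Z_s,x)=\{0\}$. In particular $s\neq\varnothing$, and (a) holds. Otherwise the process produces an infinite sequence $\alpha$ along which every index is eventually settled, and (2.1) gives (b). □

It remains to turn clouds into a function. We use oscillations in the manner of Volterra's classical example of a discontinuous derivative, assigning a separate coordinate to each cloud.

**Lemma 4.5.** *Let $X$ be infinite dimensional with separable dual. For $j$ in a subset $J$ of $\mathbb N$, let $P_j$ be a cloud of a nonempty closed set $Z_j$. Let $(e_j,e_j^*)$ be a biorthogonal sequence with $\|e_j^*\|\le2^{-j}$. Then there is a Lipschitzian, Fréchet differentiable function $f:X\to\mathbb R$ with*
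$$f'=c+\sum_{j\in J}\theta_je_j^*,$$
*where $c:X\to X^*$ is norm continuous and the functions $\theta_j:X\to[-1,1]$ satisfy:*

*(a) $\theta_j=1$ on $P_j$, $\theta_j=0$ on $Z_j$, and $\theta_j$ is continuous on $X\setminus Z_j$;*

*(b) if $x\in Z_j$, $u\notin T(P_j,x)$ and $(y_n)\to_u x$, then $\theta_j(y_n)=0$ for large $n$.*

*Proof.* A space with separable dual has an equivalent norm of class $C^1$ off the origin ([6, Section II.3]). So there is a $C^1$ function $b:X\to[0,1]$ with support in $B(0,1)$, with $b(0)=1$ and $L:=\sup\|b'\|<\infty$.

Fix $j$ and write $d:=d_{Z_j}$. Each point of $P_j$ is isolated in $P_j$. Hence we can choose radii
$$0<r_p\le\min\{2^{-j},\,d(p)/2,\,d(p)^2/2\}\qquad(p\in P_j)$$
such that the balls $B(p,r_p)$ are pairwise disjoint. On $B(p,r_p)$ one has $d(p)/2\le d\le3d(p)/2$. Thus these balls miss $Z_j$ and form a locally finite family in $X\setminus Z_j$. Put
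$$h_p(y):=r_p^2\,\sin\!\big(r_p^{-2}\langle e_j^*,y-p\rangle\big)\,b\big(r_p^{-1}(y-p)\big),\qquad f_j:=\sum_{p\in P_j}h_p. \tag{4.3}$$
The function $f_j$ is of class $C^1$ off $Z_j$. Since $|f_j|\le\min\{4^{-j},d^2\}$, it has Fréchet derivative $0$ on $Z_j$. Moreover $f_j'=\theta_je_j^*+c_j$, where $\theta_j$ and $c_j$ vanish off the balls, while on $B(p,r_p)$
$$\theta_j(y)=\cos\!\big(r_p^{-2}\langle e_j^*,y-p\rangle\big)\,b\big(r_p^{-1}(y-p)\big),\qquad\|c_j(y)\|\le Lr_p. \tag{4.4}$$
This gives (a). The map $c_j$ is continuous off $Z_j$ and $\|c_j\|\le L\min\{2^{-j},d\}$, so it is continuous on $X$.

If $x\in Z_j$ and $y\in B(p,r_p)$, then
$$\|y-p\|\le d(p)^2/2\le2\|y-x\|^2.$$
So if $(y_n)\to_u x$ and infinitely many $y_n$ lie in the balls, then $u\in T(P_j,x)$. This proves (b).

The series $\sum f_j$, $\sum f_j'$ and $\sum c_j$ converge uniformly. Hence $f:=\sum f_j$ is Fréchet differentiable, with a bounded derivative of the stated form. □

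## 5. Limiting versus directionally limiting subdifferentials

We first record two properties of the function $f$ of Lemma 4.5. One has $\partial_Ff(y)=\{f'(y)\}$ and $\langle f'(y)-c(y),e_j\rangle=\theta_j(y)$ for all $y$. For $x\in Z_j$, consider the weak* closed hyperplane
$$H_j(x):=\{x^*\in X^*:\langle x^*-c(x),e_j\rangle=0\}.$$
Since $c$ is continuous and dual balls are weak* sequentially compact, we obtain:

**(P1)** $f'(x)\in H_j(x)$, and $\partial_Lf(x;u)\subset H_j(x)$ whenever $u\notin T(P_j,x)$.

**(P2)** If $(p_n)\to x$ and $p_n\in P_j$ for large $n$, then $(f'(p_n))$ has a weak* convergent subsequence. The limit of any such subsequence lies in $\partial_Lf(x)\setminus H_j(x)$.

**Theorem 5.1.** ***(Exceptional sets for (1.1))*** *Let $X$ be infinite dimensional with separable dual. For $E\subset X$, the following assertions are equivalent:*

*(a) $E$ is thin;*

*(b) there is a function $f:X\to\mathbb R_\infty$, finite on $E$, such that $\partial_Lf(x;u)\ne\partial_Lf(x)$ for all $x\in E$ and all $u\ne0$;*

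*(c) there is a Lipschitzian, Fréchet differentiable function $f$ on $X$ such that*
$$\partial_Ff(x)\cup\partial_{dirL}f(x)\ne\partial_Lf(x)\qquad\forall x\in E.$$

*They imply the next assertion, and are equivalent to it when $E$ is analytic:*

*(d) $E$ meets each arc of class $C^1$ in a countable set.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Proposition 2.2. The statements about (d) are Lemma 3.1 and Theorem 3.2.

Assume (a), with $E\ne\varnothing$, and take the tree $(Z_s)$ of Lemma 4.4. For each $s\ne\varnothing$ with $Z_s\neq\varnothing$, let $Q_s$ be the cloud of $Z_s$ given by Lemma 4.2, and let $P_s$ be the one given by Lemma 4.3. Apply Lemma 4.5 to the countable family of all pairs $(Z_s,Q_s)$ and $(Z_s,P_s)$. Let $x\in E$.

Suppose first that $x\in I(Z_s)$, and let $j$ be the index of $(Z_s,Q_s)$. Then $x\in\mathrm{cl}Q_s$ and $T(Q_s,x)=\{0\}$. By (P1), $H_j(x)$ contains $\partial_Ff(x)\cup\partial_{dirL}f(x)$. By (P2), it does not contain $\partial_Lf(x)$.

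Otherwise, let $\alpha$ be as in Lemma 4.4(b), and let $j_k$ be the index of $(Z_{\alpha|k},P_{\alpha|k})$. Choose $p_n\in P_{\alpha|n}$ with $\|p_n-x\|<1/n$. Let $x^*$ be the weak* limit of a subsequence of $(f'(p_n))$. For each $k$, we have $p_n\in P_{\alpha|k}$ when $n\ge k$. So (P2) gives
$$x^*\in\partial_Lf(x)\setminus H_{j_k}(x)\qquad\forall k\in\mathbb N.$$
By (P1), $x^*\ne f'(x)$. If $x^*\in\partial_Lf(x;u)$, then (P1) and Lemma 4.3(b) give
$$u\in T(P_{\alpha|k},x)\subset T(Z_{\alpha|(k-1)},x)\qquad\forall k\in\mathbb N,$$
whence $u=0$. Thus $x^*\notin\partial_{dirL}f(x)$, and (c) holds. □

For (1.2) we use the following known fact ([14, Thm 6.10]): if $f$ is locally Lipschitzian on an Asplund space, then $\partial_Cf(x)=\overline{\mathrm{co}}^*\partial_Lf(x)$.

**Theorem 5.2.** ***(Exceptional sets for (1.2))*** *Let $X$ be infinite dimensional with separable dual. For $E\subset X$, the following assertions are equivalent:*

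*(a) $E$ is $\sigma$-directionally discrete;*

*(b) there is a locally Lipschitzian function $f$ on $X$ such that $\overline{\mathrm{co}}^*\partial_{dirL}f(x)\ne\partial_Cf(x)$ for all $x\in E$.*

*In (b), one can take $f$ Lipschitzian and Fréchet differentiable.*

*Proof.* Assume (b). For $v$ in a fixed countable dense subset of $X$ and $r\in\mathbb Q$, put
$$A_{v,r}:=\{y\in X:\langle y^*,v\rangle>r\text{ for some }y^*\in\partial_Ff(y)\}.$$
Let $x\in E$. Some $x^*\in\partial_Lf(x)$ lies outside the bounded set $\overline{\mathrm{co}}^*\partial_{dirL}f(x)$. By separation, one of our pairs $(v,r)$ satisfies
$$\sup\{\langle y^*,v\rangle:y^*\in\partial_{dirL}f(x)\}<r<\langle x^*,v\rangle.$$
The second inequality gives $x\in\mathrm{cl}A_{v,r}$.

Suppose that $(y_n)\to_u x$ with $u\ne0$ and $y_n\in A_{v,r}$. The corresponding subgradients are bounded. A subsequence of them converges weak* to some $y^*\in\partial_Lf(x;u)$ with $\langle y^*,v\rangle\ge r$, against the first inequality. Thus $E$ is covered by the countably many sets $I(\mathrm{cl}A_{v,r})$, and (a) holds.

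Conversely, let $E=\bigcup_jE_j$, with each $E_j$ nonempty and directionally discrete. Put $Z_j:=\mathrm{cl}E_j$, so that $E_j\subset I(Z_j)$. Take $P_j$ from Lemma 4.2 and $f$ from Lemma 4.5. For $x\in E_j$, (P1) gives $\overline{\mathrm{co}}^*\partial_{dirL}f(x)\subset H_j(x)$, whereas (P2) gives $\partial_Cf(x)\not\subset H_j(x)$. □

When the directional property is required at every point of the space, the exceptional set can be prescribed exactly.

**Theorem 5.3.** ***(Directional continuity)*** *Let $X$ be separable and infinite dimensional. For $E\subset X$, the following assertions are equivalent:*

*(a) $E$ is a countable union of closed directionally discrete sets;*

*(b) $E$ is the set of discontinuity points of a directionally continuous function $g:X\to\mathbb R$.*

*If $X^*$ is separable, they are also equivalent to:*

*(c) there is a Lipschitzian, Fréchet differentiable function $f$ with $\partial_{dirL}f(x)=\{f'(x)\}$ for all $x\in X$, and $E=\{x:\partial_Lf(x)\ne\{f'(x)\}\}$.*

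*Proof.* Let $g$ be a directionally continuous map from $X$ to a metric space. Its discontinuity set is the union of the closed sets $Z_k$ on which its oscillation is at least $1/k$. Suppose that $z_n\in Z_k$, $(t_n)\to0_+$ and $(t_n^{-1}(z_n-x))\to u\ne0$. Choose $y_n,y_n'\in B(z_n,t_n^2)$ whose images are at distance at least $1/(2k)$. Both sequences converge to $x$ in the direction $u$, a contradiction. So each $Z_k$ is directionally discrete.

This proves that (b) implies (a). It also proves that (c) implies (a): take $g:=f'$, with values in a closed dual ball, which is compact and metrizable for the weak* topology.

Now let $E=\bigcup_jZ_j$, with each $Z_j$ nonempty, closed and directionally discrete. Take $P_j$ from Lemma 4.2 and define $\theta_j$ by (4.4). Properties (a) and (b) of Lemma 4.5 do not require $b$ to be differentiable, so in a general separable space we may take $b:=\max\{0,1-2\|\cdot\|\}$. Each $\theta_j$ is continuous off $Z_j$. It is directionally continuous on $X$, because $T(P_j,x)=\{0\}$ for $x\in Z_j$. Hence
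$$g:=\sum_j4^{-j}\theta_j$$
is directionally continuous on $X$ and continuous at each point outside $E$.

Let $x\in E$, and let $j$ be the least index with $x\in Z_j$. Take $(p_n)\to x$ in $P_j$. The terms of index less than $j$ are continuous at $x$, so
$$\liminf_n\,(g(p_n)-g(x))\ge4^{-j}-2\sum_{i>j}4^{-i}>0.$$
This proves (b).

If $X^*$ is separable, let $f$ be given by Lemma 4.5. For the norm topology, $f'=c+\sum\theta_je_j^*$ is directionally continuous on $X$ and continuous at each point outside $E$. Together with (P1) and (P2), this gives (c). □

## 6. Comparison of the three classes

In the first three examples, $X$ is any infinite dimensional Banach space. Let $(w_k)$ be a normalized basic sequence in $X$, let $Y$ be its closed linear span, and let $M$ bound the norms of its coordinate functionals. A tangent vector to a subset of $Y$ lies in $Y$, so it is zero if all its coordinates are zero.

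**Example.** (A directionally discrete Hilbert cube) Relabel the basic sequence as $w_{k,n}$, $w'_{k,n}$, with $k\ge1$ and $n\ge0$. Define a continuous map on $[0,1]^{\mathbb N}$ by
$$\varphi(\tau):=\sum_{k,n}2^{-k-n}\big(\cos(4^n\tau_k)\,w_{k,n}+\sin(4^n\tau_k)\,w'_{k,n}\big).$$
If $h:=|\tau_k-\tau_k'|>0$, choose $n\ge0$ with $1/4<4^nh\le1$. Either the corresponding cosines or the corresponding sines differ by at least $1/6$. Since $2^{-n}\ge h^{1/2}$, we get
$$\|\varphi(\tau)-\varphi(\tau')\|\ge(6M)^{-1}2^{-k}|\tau_k-\tau_k'|^{1/2}.$$
Thus $\varphi$ is a homeomorphism onto its image. Also, each coordinate of $\varphi(\tau)-\varphi(\tau')$ is $O(\|\varphi(\tau)-\varphi(\tau')\|^2)$. So the image is compact and directionally discrete, and it belongs to all three classes.

**Example.** (A compact thin set that is not $\sigma$-directionally discrete) Let
$$K:=\Big\{\sum_kt_kw_k:\ t_k\in\{0\}\cup\{2^{-n}:n\ge k\}\Big\}.$$
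This set is compact. It is thin: in (2.1), use the countably many subsets of $Y$ on which one coordinate takes one of its permitted values.

Call *box* a subset of $K$ obtained by prescribing $t_1,\dots,t_m$ for some $m$. Let $R$ be such a box and let $A$ be directionally discrete. Suppose that $A$ meets every box contained in $R$. Then $R\subset\mathrm{cl}A$, and $A$ contains a point $x\in R$ with $t_{m+1}=0$. As $x+2^{-n}w_{m+1}\in R$ for large $n$, we get $w_{m+1}\in T(A,x)$, which is impossible. So $R$ contains a box missing $A$.

Given countably many directionally discrete sets, we can therefore choose nested boxes missing them one after another. By compactness, some point of $K$ lies in none of them. This diagonal argument is modelled on the one used for Pawlikowski's function [4].

When $X^*$ is separable, it follows that (1.1) can fail everywhere on $K$, although every locally Lipschitzian function satisfies (1.2) somewhere on $K$.

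**Example.** (Closedness matters in Theorem 5.3) Let $K'$ be the compact subset of $K$ on which $t_{k+1}\le t_k/2$ for all $k$. At a point with no zero coordinate, each coordinate is locally constant on $K'$, so that point lies in $I(K')$. The other points form a countable dense subset of $K'$. Hence $K'$ is $\sigma$-directionally discrete.

At each of these other points, $w_k$ is tangent to $K'$, where $t_k$ is the first zero coordinate. So no directionally discrete set contains a nonempty open subset of $K'$. By Baire's theorem, $K'$ is not covered by countably many closed directionally discrete sets.

The last example shows that the separability of $X$ cannot be dropped in Theorems 5.1 and 5.2, even among Hilbert spaces.

**Example.** (Failure on a line) Let $X$ be the Hilbert space with an orthonormal basis formed of a vector $e$ and vectors $e_{s,n}$, for $s\in\mathbb R$ and $n\ge0$. For $n\ge1$, take the ball with center $p_{s,n}:=se+2^{-n}e_{s,n}$ and radius $4^{-n-1}$. These balls are disjoint and form a locally finite family off the line $\mathbb Re$.

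Let $f$ be the sum of the corresponding bumps (4.3), with $e_{s,0}$ in place of $e_j^*$. As in Lemma 4.5, $f$ is Lipschitzian and Fréchet differentiable, and $f'=0$ off the balls. Since $f'(p_{s,n})=e_{s,0}$, we have $e_{s,0}\in\partial_Lf(se)$.

Suppose that $(y_k)\to_u se$ with $u\ne0$, and that $y_k$ lies in the ball of index $(s_k,n_k)$. Then $s_k\to s$ and $n_k\to\infty$. Moreover $s_k\ne s$ for large $k$, because $(e_{s,n})_n$ has no norm convergent subsequence. Thus $(e_{s_k,0})$ converges weakly to $0$, and by (4.4) so does $(f'(y_k))$. Hence $\partial_{dirL}f(se)=\{0\}$, and both (1.1) and (1.2) fail at every point of the line.

**Questions.** 1) Theorems 5.1 and 5.2 describe the subsets of the sets where (1.1) or (1.2) fails. Which sets are exactly equal to such a set?

2) On a nonseparable Hilbert space, can a Lipschitzian function violate (1.1) at every point?
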